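# Learning to Abduce Explanations That Use Few Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Abduction traditionally asks for an explanation that involves as few things as possible. In Juba's model of abduction from random examples, k-DNF explanations can be learned efficiently, but the learned formula may mention every attribute. We study the cost of adding parsimony to this model.

Suppose that some k-DNF on $K$ of the $n$ attributes entails the query without exceptions and holds with probability at least $\mu$. For every fixed $k\ge2$ and $\gamma>0$, we give a polynomial-time algorithm that finds a k-DNF with validity $1-\epsilon$ and plausibility $(1-\epsilon)\mu$ on $O(Kn^{\beta_k+\gamma}\log(2/\epsilon))$ attributes, where $\beta_k=(k-1)/(1+\sqrt{k-1})^2$. Assuming the hypergraph Dense versus Random conjecture, the exponent cannot be reduced below $\alpha_k=(k-1)/(1+\sqrt k)^2$, however the explanation is represented. The two exponents differ by less than $1/k$. So, under the conjecture, the best exponent is $1-2/\sqrt k+O(1/k)$, whereas greedy selection gives $1-1/k$.

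## 1 Introduction

To *abduce* is to propose a condition that would account for something observed. When a plant shuts down, an engineer might propose that either a valve stuck while the pressure was high, or a pump failed while its backup was off. Such an account is useful partly because it is small: it names four things to inspect, out of perhaps thousands. The classical theories of abduction accordingly rely on *parsimony*. Set-covering diagnosis (Reggia 1983) and diagnosis from first principles (Reiter 1987) both seek minimal sets of assumptions, and Bylander et al. (1991) studied the complexity of finding them.

Juba (2016) introduced a different criterion. In his model we receive examples from an unknown distribution, together with a query $c$. We seek a formula $h$ with two properties:

(i) *Validity:* $\Pr[c\mid h]$ is close to 1.

(ii) *Plausibility:* $\Pr[h]$ is large.

He showed that k-DNF explanations can be found by discarding every term that has a counterexample. He also gave evidence that conjunctions, and hence most richer classes, are intractable.

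The formula left by elimination is as plausible as possible, but it can involve the whole vocabulary. A natural goal is to keep both of Juba's guarantees and add a third:

(iii) *Parsimony:* $h$ mentions few attributes.

Minimizing the number of *terms* is an ordinary covering problem, and greedy selection handles it well (Juba, Li, and Miller 2018). Attributes behave differently. A term is of no use until all of its attributes have been selected, and $K$ attributes can support about $K^k$ terms. Greedy selection may therefore use about $K^{k-1}$ times too many attributes. Selecting everything uses $n/K$ times too many. The better of these two options has an overhead of about $n^{1-1/k}$.

### Our Results

For $k\ge 2$, let

$$\alpha_k=\frac{k-1}{(1+\sqrt{k})^2},\qquad \beta_k=\frac{k-1}{(1+\sqrt{k-1})^2}.$$

Our main result (Theorem 2) achieves overhead $O(n^{\beta_k+\gamma}\log(2/\epsilon))$ in polynomial time, for fixed $k$ and $\gamma>0$. It holds for every distribution, provided that the explanation we compete with has no exceptions. Under the Dense versus Random conjecture, overhead $n^{\alpha_k-\gamma}$ is impossible, even if the explanation may be any function of the selected attributes (Theorem 9).

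| $k$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| greedy, $1-1/k$ | .500 | .667 | .750 | .900 | .990 |
| our algorithm, $\beta_k$ | .250 | .343 | .402 | .563 | .826 |
| conditional lower bound, $\alpha_k$ | .172 | .268 | .333 | .519 | .818 |

Since $(1+\sqrt k)^2-(1+\sqrt{k-1})^2\le 1+1/\sqrt{k-1}$, we have $\beta_k-\alpha_k<1/k$. The possible saving over the trivial exponent 1 is thus $(2+o(1))/\sqrt k$, assuming the conjecture. We do not close the remaining gap for any particular $k$.

The underlying combinatorial problem is Red-Blue Set Cover with $k$ red elements per set, in its partial-cover form. Several special cases have been studied.

- For $k=2$ it contains Min-Rep, for which Charikar, Hajiaghayi, and Karloff (2011) obtained the ratio $\tilde O(n^{1/3})$.
- When every example satisfies only one term, it is Minimum $p$-Union. For that case, Chlamtáč, Dinitz, and Krauthgamer (2012) reached the exponent $\alpha_2$ when $k=2$, which is better than ours. Chlamtáč et al. (2016) obtained $2/5$ when $k=3$.
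- In terms of the number $N$ of sets, ratios of $N^{1/4+\gamma}$ for Minimum $p$-Union (Chlamtáč, Dinitz, and Makarychev 2017) and $\tilde O(N^{1/3})$ for Red-Blue Set Cover (Chlamtáč, Makarychev, and Vakilian 2023) are known. Here $N$ can be about $n^k$, so these bounds are vacuous for $k\ge4$.

Our algorithm has two parts. If the examples can be explained in many different ways, random attributes do much of the work. What remains is an instance in which each attribute occurs rarely. We solve that instance by a recursive greedy procedure whose *failures* are informative: a failed call returns sets of attributes to which its caller can restrict attention. This narrowing descends from the log-density method of Bhaskara et al. (2010). In place of a single density threshold, our analysis sweeps through all of them, in the spirit of the multiscale decompositions of Keleti and Shmerkin (2019).

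## 2 Parsimonious Abduction for k-DNF Explanations

A *term* is a conjunction of between 1 and $k$ literals, and a k-DNF is a disjunction of terms. Implicit constants may depend on $k$ and on any other parameter that we call fixed.

**Definition 1 (Parsimonious abduction)** *The input consists of independent examples from a distribution $D$ on $\{0,1\}^n$, an efficiently evaluable query $c$, an alphabet $A$ of attributes, an integer $K\ge1$, and $\mu,\epsilon,\delta\in(0,1)$. We are promised a k-DNF $h^*$ on at most $K$ attributes of $A$ with $\Pr[c\mid h^*]=1$ and $\Pr[h^*]\ge\mu$. An algorithm has* overhead *$\Lambda$ if it runs in time polynomial in $n,1/\mu,1/\epsilon,1/\delta$, and with probability $1-\delta$ returns a k-DNF $h$ over $A$ such that*

1. $\Pr[c\mid h]\ge1-\epsilon$,
2. $\Pr[h]\ge(1-\epsilon)\mu$, *and*
3. *$h$ mentions at most $\Lambda K$ attributes.*

**Theorem 2** *For every fixed $k\ge2$ and $\gamma>0$, parsimonious abduction can be solved with overhead $O(n^{\beta_k+\gamma}\log(2/\epsilon))$, using $O\big(\frac1{\mu\epsilon^2}(n^k+\log\frac1\delta)\big)$ examples.*

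### Remarks on the Definition

Juba's definition allows a polynomial loss of plausibility. Here that would make the third condition meaningless, since some single term of $h^*$ already has probability $\Omega(\mu/n^k)$. We therefore ask for nearly all of the plausibility.

Every attribute has the same cost, and $h^*$ has no exceptions. The degree of the polynomial in our running time depends on $k$ and $\gamma$ and is very large, so the algorithm is not meant to be practical.

### From Elimination to Covering

Let $B$ be a set of examples and $V$ a set of $n$ attributes. A *table* with column set $I\subseteq[k]$ is a set $T\subseteq B\times V^I$. We read a row $(b,(v_t)_{t\in I})$ as saying that these attributes suffice to explain $b$. A set $Y\subseteq V$ *covers* $b$ if some row for $b$ has all of its attributes in $Y$.

**Theorem 3** *Fix $k\ge2$ and $\gamma>0$. Suppose we are given a table $T\subseteq B\times V^k$ and positive integers $K,s$ such that some $K$ attributes cover at least $s$ examples. In time polynomial in $|T|$, $n$ and $\log(1/\delta)$, and with probability $1-\delta$, we can find $O(Kn^{\beta_k+\gamma}\log(2/\epsilon))$ attributes that cover at least $(1-\epsilon)s$ examples.*

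Theorem 3 is proved in Sections 3 and 4. We first deduce Theorem 2 from it.

**Proof of Theorem 2:** We may assume $\epsilon\le1/2$. Draw $m$ examples, with $m$ as in the statement. There are $2^{O(n^k)}$ k-DNFs. By the Chernoff bound and a union bound, the following all hold with probability $1-\delta/2$:

(a) $h^*$ is true on at least $(1-\epsilon/4)\mu m$ examples;

(b) every k-DNF $h$ with $\Pr[h]<(1-\epsilon)\mu$ is true on fewer than $(1-\epsilon/2)\mu m$ examples;

(c) every k-DNF $h$ with $\Pr[h\wedge\neg c]>\epsilon\mu/2$ is true on some example that falsifies $c$.

As in Juba's algorithm, discard each term over $A$ that is true on an example falsifying $c$. The terms of $h^*$ survive with probability 1. For every example $b$ and every surviving term that $b$ satisfies, form a row consisting of $b$ and the attributes of the term. Repeat an attribute if necessary to fill $k$ columns.

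By (a), Theorem 3 applies with $s=\lceil(1-\epsilon/4)\mu m\rceil$. Run it with parameters $\epsilon/4$ and $\delta/2$ to obtain $Y$. Let $h$ be the disjunction of the surviving terms whose attributes all lie in $Y$.

This $h$ is true on at least $(1-\epsilon/2)\mu m$ examples, so $\Pr[h]\ge(1-\epsilon)\mu\ge\mu/2$ by (b). By (c), $\Pr[h\wedge\neg c]\le\epsilon\mu/2$. Hence $\Pr[c\mid h]\ge1-\epsilon$. ■

### Regular Tables

For a table $T$ and a set $J$ of its columns, $T_J$ denotes the table obtained by deleting the other columns and merging identical rows. In particular, $T_\emptyset$ is the set of examples that occur in $T$. We write $V_t(T)$ for the set of attributes in column $t$. The *degree* of an attribute in a column is the number of rows in which it occupies that column.

A *witness* is a set of rows whose examples are distinct. If $K$ attributes cover $s$ examples, then there is a witness with $s$ rows that uses only those attributes.

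Throughout, $M$ is an upper bound on the number of rows. By increasing it, we may assume that it exceeds any given constant. We will use the following decomposition, of a kind studied by Alon et al. (2007).

**Lemma 4** *There is an integer $q=(\ln M)^{O(1)}$ with the following property. Call a nonempty table* regular *if, for each projection $T\to T_J$ and each projection $T\to V_t(T)$, the fibers have sizes within a factor $q$ of one another. Then every table with at most $k$ columns and $M$ rows can be partitioned, in polynomial time, into at most $q$ regular tables.*

**Proof:** There are at most $p=2^k+k$ projections. Let $U$ be the set of rows not yet assigned to a part. Label each row of $U$ with the sizes of its fibers in $U$, each rounded down to a power of two. There are at most $g=(1+\log_2M)^p$ labels. So some set $C$ of at least $|U|/g$ rows shares a label $(f_\pi)_\pi$.

The set $C$ meets at most $|U|/f_\pi$ fibers of the projection $\pi$. Repeatedly delete from $C$ any nonempty $\pi$-fiber of $C$ that has fewer than $f_\pi/(2pg)$ rows. This deletes at most $|U|/(2g)$ rows in total. Every remaining $\pi$-fiber has size between $f_\pi/(2pg)$ and $2f_\pi$.

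Make the remainder a part and repeat. Each part takes at least a $1/(2g)$ fraction of $U$, so there are at most $2g\ln M+1$ parts. ■

In a regular table, every fiber has size within a factor $q$ of the average for its projection.

## 3 Covering When Degrees Are Small

A witness with $s$ rows on $K$ attributes has average degree at least $s/K$ in each column. The next theorem shows that we can do well when the degrees in the whole table are not much larger than this.

**Theorem 5** *Fix $k$ and $a,\zeta>0$. Suppose we are given $K$, $s$, $\Delta$ and a table with between 1 and $k$ columns, at most $M$ rows, and all degrees at most $\Delta$. Suppose the table contains a witness with $s\ge1$ rows on at most $K$ attributes. Then in time polynomial in $M$ we can find*

$$O\!\left(K\cdot K^{a/4}\,(\Delta K/s)^{1/a}\,M^{\zeta}\right)$$

*attributes that cover at least $s/2$ examples.*

### The Covering Algorithm

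The algorithm uses a *price* $P$, which is roughly the number of attributes it will spend per example. It also uses two constants $L$ and $\eta$. All three are chosen below.

A recursive call has a set $I$ of *open* columns. Its callers have already paid for the other columns. Within the call, $Y$ covers $b$ if some row for $b$ has its entries in all open columns in $Y$. A call either succeeds and returns a set of attributes, or fails and returns a list of *hints*. A hint is a pair $(t,R)$ consisting of a column and a set of attributes.

```
Cover(i, T, I, s):
  if I is empty:
      succeed with the empty set if at least s/2 examples
      occur in T; otherwise fail with no hints
  if i = L+1:
      fail with the hints (t,{v}) for t in I and v in V_t(T)
  Y := empty set
  while Y covers fewer than s/2 examples of T:
      U := the rows of T whose examples are not covered
      Explore(U, 0)
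      if no call to Cover made by this exploration succeeded:
          fail with the hints (t, V_t(T')) for all t in I and
          all parts T' formed by this exploration
  succeed with Y

Explore(U, depth):     (shares i, I, s, Y with its caller)
  partition U into regular parts
  for each part T' and each s' in {1,...,s}:
      I' := { t in I : |V_t(T')| > P s' }
      call Cover(i+1, T', I', s')
      if it succeeds with Y':
          add Y', and V_t(T') for each t in I \ I', to Y
          end the entire exploration
      else if depth < 4/η:
          for each hint (t,R) that it returns:
              Explore(rows of T' with entry t in R, depth+1)
```

**Algorithm 1:** Covering with hints

An exploration has constant depth. By downward induction on $i$, each call takes polynomial time and returns polynomially many hints.

We claim that a successful call at level $i$ returns at most $C_iPs$ attributes, where $C_{L+1}=0$ and $C_i=2(C_{i+1}+k)$. An iteration that succeeds with parameter $s'$ covers at least $s'/2$ new examples, and it adds at most $(C_{i+1}+k)Ps'$ attributes. The values of $s'$ before the last iteration sum to less than $s$, and the last value is at most $s$. This proves the claim.

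It remains to show that the top call cannot fail when $P$ is large enough.

### What a Failure Implies

In the rest of this section, logarithms are to the base $M$. We take $M$ large enough that $8\log(2q)\le\eta$. Fix numbers $0=z_0<z_1<\dots<z_L=1$, which appear only in the analysis.

**Lemma 6** *Let $0\le i\le L$. Suppose that* Cover$(i,T,I,s)$ *fails, and that $S\subseteq T$ is a witness with $|S|=s\ge1$. Then there are a column $t\in I$, regular tables $T\supseteq T^i\supseteq\dots\supseteq T^L$, and nonempty witnesses $S\supseteq W^i\supseteq\dots\supseteq W^L$ with $W^j\subseteq T^j$, such that $(t,V_t(T^i))$ is among the hints returned and the following holds. Put*

$$\sigma_j=\log|W^j|,\quad \tau_j=\log|T^j|,\quad \nu_j=\log|V_t(W^j)|,\quad \chi_j=\log|V_t(T^j)|,$$

*along with $\sigma_{i-1}=\log s$, $\tau_{i-1}=\log|T|$ and $\nu_{L+1}=\chi_{L+1}=0$. Then for $i\le j\le L$,*

$$\sigma_{j-1}-\sigma_j\le z_j(\tau_{j-1}-\tau_j)+\eta,\tag{1}$$

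$$\nu_j-\nu_{j+1}\ge z_j(\chi_j-\chi_{j+1})-\eta,\tag{2}$$

$$\log P<\chi_j-\sigma_j.\tag{3}$$

Informally, as the table shrinks, (1) says that the witness loses rows slowly, and (2) says that it loses attributes quickly. Inequality (3) says that column $t$ nevertheless never becomes affordable.

**Proof:** We use downward induction on $i$. Consider the exploration in which every call failed. For a nonempty witness $W$ in a table $U$, define

$$\phi(W,U)=\log|W|-z_i\log|U|\in[-1,1].$$

We follow one path through the exploration, keeping a witness $W\subseteq S\cap U$ at each node $U$. At the root we take $W=S\cap U$. Fewer than $s/2$ examples have been covered, so

$$\phi(W,U)\ge\log(s/2)-z_i\log|T|.\tag{4}$$

At a node $U$, some regular part $T'$ contains at least $|W|/q$ rows of $W$. Applying Lemma 4 to those rows gives a regular witness $S'\subseteq W\cap T'$ with $|S'|\ge|W|/q^2$. Thus

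$$\phi(S',T')\ge\phi(W,U)-2\log q.\tag{5}$$

The algorithm called Cover$(i+1,T',I',|S'|)$, and that call failed. The set $I'$ is nonempty, since otherwise the call would have succeeded. Tentatively set $T^i=T'$ and $W^i=S'$.

If $i<L$, apply the induction hypothesis to this call and the witness $S'$. We obtain $t\in I'$ and the rest of the two chains, and we let $R=V_t(T^{i+1})$. If $i=L$, take any $t\in I'$ and let $R$ consist of one attribute of $V_t(S')$. In both cases $(t,R)$ is a hint returned by the call, and

$$\log|R|=\chi_{i+1},\qquad \log|R\cap V_t(S')|\ge\nu_{i+1}.$$

If (2) holds for $j=i$, we stop. Otherwise we move to the child $U^+$ given by the hint $(t,R)$, with $W^+=S'\cap U^+$. Since $S'$ and $T'$ are regular,

$$\log|W^+|\ge\sigma_i-\nu_i+\nu_{i+1}-\log q,\qquad \log|U^+|\le\tau_i-\chi_i+\chi_{i+1}+\log q.$$

The failure of (2), together with (5), now gives

$$\phi(W^+,U^+)>\phi(S',T')+\eta-2\log q\ge\phi(W,U)+\eta/2.$$

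As $\phi$ lies in $[-1,1]$, we make fewer than $4/\eta$ moves. So each child we need was in fact explored, and we eventually stop.

When we stop, (2) holds for $j=i$. Inequality (1) for $j=i$ follows from (4) and (5), because $\phi$ only increased from node to node. Inequality (3) for $j=i$ holds because $t\in I'$. The inequalities for $j>i$ come from the induction hypothesis. Finally, $(t,V_t(T'))$ is one of the hints returned at level $i$. ■

### Choosing the Price

We now show that (1)–(3) are inconsistent for large $P$, by taking a weighted average of (3) over the levels.

**Proof of Theorem 5:** Let $\theta>0$ be a small constant. Choose the $z_j$ with gaps at most $\theta$, and so that $z_{j_0}=1/(1+a)$ for some index $j_0$. This fixes $L$. Put $\eta=\theta/L$. Let $P$ be a rational number between $P_0$ and $2P_0$, where

$$P_0=(K/s)\,K^{a/4}(\Delta K/s)^{1/a}M^\zeta.$$

Run Cover at level 0 with all columns open. If it succeeds, it returns $O(Ps)$ attributes, as required. Suppose that it fails, and apply Lemma 6 to the given witness. Below, the constants in $O(\theta)$ depend only on $a$.

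Define

$$\ell_j=\sigma_j-\nu_j,\qquad d_j=\tau_j-\chi_j,\qquad e_j=\chi_j-\nu_j.$$

The first two are the logarithms of the average degrees of $W^j$ and $T^j$ in column $t$. Hence $d_j\le\log\Delta$. Since $W^j\subseteq T^j$ and $T^j$ is regular, $\ell_j\le d_j+\eta$. By (1) with $z_0=0$, we have $\ell_0\ge\log(s/K)-\eta$. Inequality (3) reads

$$\log P<e_j-\ell_j.\tag{6}$$

For $j\ge j_0$ put $\lambda_j=1/z_j-1$. These numbers decrease from $a$ to $0$. For $j_0\le j<L$ put $w_j=\lambda_j-\lambda_{j+1}$. The weights $w_j$ are positive, each is $O(\theta)$, and they sum to $a$.

*The average of $\ell_j$.* For $1\le j\le L$, subtract (2) at index $j-1$ from (1) at index $j$. This gives

$$\ell_{j-1}-\ell_j\le z_j(d_{j-1}-d_j)+\xi_j,\tag{7}$$

where $\xi_j=(z_j-z_{j-1})(\chi_{j-1}-\chi_j)+2\eta$. The $\chi_j$ are nonincreasing and lie in $[0,1]$. So the $\xi_j$ are nonnegative and sum to at most $3\theta$.

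Summing (7) over $j\le j_0$ gives

$$\ell_0-\ell_{j_0}\le\sum_{j=1}^{j_0}(z_j-z_{j-1})d_{j-1}-z_{j_0}d_{j_0}+3\theta\le z_{j_0}(\log\Delta-d_{j_0})+3\theta.$$

Writing $g_j=\ell_j/z_j-d_j$, we conclude that

$$g_{j_0}\ge(1+a)\log(s/K)-\log\Delta-O(\theta).$$

For $j>j_0$, dividing (7) by $z_j$ gives

$$g_j\ge g_{j-1}-w_{j-1}\ell_{j-1}-(1+a)\xi_j.$$

Since $g_L=\ell_L-d_L\le\eta$, it follows that

$$\sum_{j=j_0}^{L-1}w_j\ell_j\ge(1+a)\log(s/K)-\log\Delta-O(\theta).\tag{8}$$

*The average of $e_j$.* For $j_0\le j\le L$, dividing (2) by $z_j$ gives

$$e_j-e_{j+1}\le\lambda_j(\nu_j-\nu_{j+1})+(1+a)\eta.$$

We have $e_{L+1}=0$ and $\lambda_L=0$, and therefore

$$e_j\le\sum_{u=j}^{L-1}\lambda_u(\nu_u-\nu_{u+1})+O(\theta).$$

Multiply by $w_j$, sum, and exchange the order of summation:

$$\sum_{j=j_0}^{L-1}w_je_j\le\sum_{u=j_0}^{L-1}\lambda_u(a-\lambda_{u+1})(\nu_u-\nu_{u+1})+O(\theta).$$

Each coefficient $\lambda_u(a-\lambda_{u+1})$ is at most $a^2/4+O(\theta)$. The differences $\nu_u-\nu_{u+1}$ are nonnegative, and their sum is at most $\min\{1,\log K\}$. Hence

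$$\sum_{j=j_0}^{L-1}w_je_j\le\frac{a^2}4\log K+O(\theta).\tag{9}$$

Averaging (6) with weights $w_j/a$, and using (8) and (9), we obtain

$$\log P<\log(K/s)+\frac a4\log K+\frac1a\log(\Delta K/s)+O(\theta).$$

When $\theta$ is small enough in terms of $a$ and $\zeta$, this contradicts $P\ge P_0$. ■

## 4 Covering in General

We next remove the degree assumption. Some columns can be served by randomly chosen attributes. We show that deleting a suitable set of such columns leaves a table whose degrees are small.

**Lemma 7** *Fix $k\ge2$ and $\zeta>0$, and let $q'=2^{k+2}q^3$. Given $K$, $s$ and a table $T\subseteq B\times V^k$ with $|T|,n\le M$, a randomized polynomial-time algorithm returns $O(Kn^{\beta_k}M^{2\zeta})$ attributes. If some $K$ attributes cover $s\ge1$ examples, then with probability at least $1/2$ the returned attributes cover at least $s/q'$ examples.*

**Proof:** Put $G=\lceil Kn^{\beta_k}\rceil$. If $G\ge n$, return $V$. Otherwise partition $T$ into regular parts. One part contains a witness with $s'=\lceil s/q\rceil$ rows on at most $K$ attributes. We run the procedure below on every part, ignoring any run in which Cover fails, and keep the output that covers the most examples. The size bound holds for every output. For the analysis of coverage, let $T$ denote the part containing the witness.

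For each column $t$, independently choose a uniformly random set $Y_t\subseteq V_t(T)$ of size $\min\{G,|V_t(T)|\}$. Let $\rho_t=|Y_t|/|V_t(T)|$. For $J\subseteq[k]$, define

$$f(J)=|T_J|\prod_{t\in J}\rho_t.$$

Let $I$ be an inclusion-minimal set among those minimizing $f$.

Say that a row of $T_J$ *extends* if it is the restriction of a row of $T$ whose entry in each column $t\notin J$ lies in $Y_t$. We claim that every row of $T_J$ extends with probability at least

$$\frac{f(I)}{2^kq^2f(J)}.\tag{10}$$

To see this, let $Z$ count its extensions. By regularity,

$$\mathbb E[Z]\ge\frac{|T|}{q|T_J|}\prod_{t\notin J}\rho_t=\frac{f([k])}{qf(J)}.$$

Two distinct attributes both lie in $Y_t$ with probability at most $\rho_t^2$. Group the pairs of rows in the fiber by the set $J'\supseteq J$ of columns on which they agree. This gives

$$\mathbb E[Z^2]\le\mathbb E[Z]\sum_{J'\supseteq J}\frac{q|T|}{|T_{J'}|}\prod_{t\notin J'}\rho_t\le\mathbb E[Z]\cdot\frac{2^kq\,f([k])}{f(I)}.$$

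Now (10) follows from $\Pr[Z>0]\ge\mathbb E[Z]^2/\mathbb E[Z^2]$.

*Case 1: $f(I)\ge s'$.* Return $\bigcup_tY_t$. By (10) with $J=\emptyset$, it covers at least $s'/(2^kq^2)$ examples in expectation.

*Case 2: $f(I)<s'$.* The witness shows that $f(\emptyset)\ge s'$, so $I$ is nonempty. Also $\rho_t<1$ for each $t\in I$, since otherwise $f(I\setminus\{t\})\le f(I)$. Thus $\rho_t=G/|V_t(T)|\ge G/n$ for $t\in I$.

By regularity, an attribute has degree at most $q|T|/|V_t(T)|$ in column $t$ of $T$. Each row of $T_I$ is the restriction of at least $|T|/(q|T_I|)$ rows of $T$. So every degree in column $t$ of $T_I$ is at most

$$\frac{q^2|T_I|}{|V_t(T)|}=\frac{q^2f(I)}{G}\prod_{u\in I\setminus\{t\}}\frac1{\rho_u}\le\Delta,\qquad\text{where }\ \Delta=\frac{q^2s'}{G}\Big(\frac nG\Big)^{k-1}.$$

The witness restricts to a witness of the same size in $T_I$. Apply Theorem 5 to $T_I$ with $a=2\sqrt{k-1}$. For this value,

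$$\frac a4=\frac{k-1}a\qquad\text{and}\qquad k-1-k\beta_k=a\beta_k.$$

Using $G\ge Kn^{\beta_k}$, we find that the powers of $K$ cancel:

$$K^{a/4}\Big(\frac{\Delta K}{s'}\Big)^{1/a}\le K^{a/4}\Big(\frac{q^2\,n^{k-1-k\beta_k}}{K^{k-1}}\Big)^{1/a}=q^{2/a}n^{\beta_k}.$$

We therefore obtain a set $Y'$ of $O(Kn^{\beta_k}M^{2\zeta})$ attributes that covers at least $s'/2$ examples in $T_I$. Return $Y'\cup\bigcup_{t\notin I}Y_t$. The set $Y'$ does not depend on the random sets. So by (10) with $J=I$, each of these examples is covered in $T$ with probability at least $1/(2^kq^2)$.

In both cases the expected number of covered examples is at least $2s/q'$. That number never exceeds $M$, so it is at least $s/q'$ with probability at least $1/(q'M)$. Keeping the best of $q'M$ independent trials proves the lemma. ■

It remains to repeat this step, and to remove the dependence on $M$ by sampling.

**Proof of Theorem 3:** If $n$ is below a suitable constant, return $V$. Otherwise set $M=n^{2k+2}$ and $\zeta=\gamma/(8k+8)$, so that $M^{2\zeta}=n^{\gamma/2}$ and $q'=(\ln n)^{O(1)}$.

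We build the solution in rounds. Let $r$ be $s$ minus the number of examples covered so far, and stop once $r\le\epsilon s$. Let $B'$ be the set of uncovered examples that occur in $T$. The promised $K$ attributes cover at least a fraction $p=r/|B'|$ of $B'$.

If $p\le n^{-k}$, then some single tuple in $V^k$ covers at least $r$ examples of $B'$. We add its attributes and finish.

Otherwise, draw $m=n^{k+2}$ examples uniformly and independently from $B'$. Treat the draws as distinct examples. Their rows form a table with at most $M$ rows. Since $pm\ge n^2$, the following hold with probability $1-o(1)$:

- The promised attributes cover at least $pm/2$ draws.
- Every set that covers at least $pm/(2q')$ draws covers at least a fraction $p/(4q')$ of $B'$.

For the second statement, the Chernoff bound gives failure probability at most $\exp(-pm/(12q'))$ for each set, and there are only $2^n$ sets.

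Apply Lemma 7 to the sampled table with target $\lceil pm/2\rceil$. With probability at least $1/4$, we obtain $O(Kn^{\beta_k+\gamma/2})$ attributes that cover at least $r/(4q')$ examples of $B'$. We can check whether this has happened, and we retry if it has not.

Each round multiplies $r$ by at most $1-1/(4q')$. So there are $O(q'\ln(2/\epsilon))$ rounds, which gives the size bound. There are also at most $s$ rounds, so $O(\ln(2s/\delta))$ attempts per round suffice for success with probability $1-\delta$. ■

## 5 Greater Parsimony Solves a Hard Detection Problem

We now give evidence that a polynomial overhead with nearly this exponent is necessary. We use the following conjecture, which we take to cover randomized algorithms.

**Conjecture 8 (Hypergraph Dense versus Random; Chlamtáč, Dinitz, and Makarychev 2017)** *Fix $k\ge2$ and $0<u'<u<k-1$, and let $K=n^{\Omega(1)}$ satisfy $K^{1+u'}\le n^{(1+u)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $k$-uniform hypergraphs on $n$ vertices:*

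- *a random hypergraph in which each edge is present independently with probability $n^{u-(k-1)}$;*
- *an arbitrary hypergraph containing a $K$-vertex subhypergraph of average degree at least $K^{u'}$.*

Dhawan, Mao, and Wein (2023) prove the corresponding lower bound for low-degree polynomial tests in the range that we need. The parameter calculation below is of the kind that Chlamtáč, Dinitz, and Makarychev use for Minimum $p$-Union. We add a distribution of examples for which the form of the explanation is irrelevant.

**Theorem 9** *Assume Conjecture 8. For every fixed $k\ge2$ and $0<\gamma<\alpha_k$, no algorithm solves parsimonious abduction with $\epsilon=1/3$ and overhead $n^{\alpha_k-\gamma}$. This remains true if the algorithm only has to output a set $Y$ of at most $Kn^{\alpha_k-\gamma}$ attributes such that some function of those attributes satisfies conditions 1 and 2 of Definition 1.*

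**Proof:** Put $u=\sqrt k-1$, $u'=u-\gamma$ and $K=\lceil n^{1/(1+\sqrt k)}\rceil$. For large $n$ these parameters satisfy the conditions of the conjecture, and $K^{u'}\ge n^{\alpha_k-\gamma/2}$.

Given a hypergraph with edge set $E\neq\emptyset$, take one attribute for each vertex. To draw an example, choose a uniformly random edge and a uniformly random subset of it, and make exactly those attributes true. The query $c$ says that at least $k$ attributes are true. Each pair of an edge and a subset has probability $\omega=1/(2^k|E|)$.

In the dense case, some $K$ vertices contain at least $K^{1+u'}/k$ edges. Take one monotone term for each of these edges. Their disjunction entails $c$, and it has probability at least $\mu=\omega K^{1+u'}/k$. So the promise holds. Run the supposed algorithm with $\delta=1/n$, and let $h$ be an explanation that depends only on its output $Y$.

Let $E(Y)$ be the set of edges contained in $Y$. Let $g$ be the number of other edges $e$ such that $h$ accepts the example $e$. For each of them, $h$ also accepts $e\cap Y$, on which $c$ is false. Therefore

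$$\Pr[h\wedge\neg c]\ge\omega g,\qquad\Pr[h\wedge c]\le\omega(g+|E(Y)|).$$

Validity gives $\Pr[h\wedge c]\ge2\Pr[h\wedge\neg c]$. So $g\le|E(Y)|$, and

$$\Pr[h]\le\tfrac32\Pr[h\wedge c]\le3\omega|E(Y)|.$$

Plausibility gives $\Pr[h]\ge2\mu/3$. Hence, with high probability,

$$|Y|\le Kn^{\alpha_k-\gamma}\qquad\text{and}\qquad|E(Y)|\ge Kn^{\alpha_k-\gamma/2}/(5k).\tag{11}$$

Now consider the random case. A set of $y\le n^{\sqrt k/(1+\sqrt k)}$ vertices contains at most $y^kn^{\sqrt k-k}\le y$ edges in expectation. By the Chernoff bound, it contains $6y\log_2n$ or more edges with probability at most $n^{-6y}$. A union bound shows that, with high probability, no set of any such size $y\ge1$ does so. For large $n$ we have $Kn^{\alpha_k-\gamma}\le n^{\sqrt k/(1+\sqrt k)}$, so no set satisfies (11).

We can therefore distinguish the two cases by running the algorithm up to its time bound and testing (11). ■

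## 6 Applications and Further Questions

### Parsimonious Preconditions

Juba's *precondition search* task asks in addition that the explanation be true in a particular scene $x^*$. Suppose that the promised $h^*$ satisfies $h^*(x^*)=1$. Then some surviving term is true on $x^*$, and we can add its attributes to $Y$ in the proof of Theorem 2. Properties (b) and (c) there hold for all k-DNFs at once, so the guarantees are unaffected. Theorem 2 therefore holds for preconditions too, at the cost of at most $k$ further attributes.

### Covering Problems

Taking $\epsilon<1/s$ in Theorem 3 covers $s$ examples, and an unknown $K$ can be handled by trying every value. Consider Red-Blue Set Cover with $n$ red elements, at most $k$ of them in each set, where $s$ blue elements must be covered. Sets with no red elements can be taken for free. The other sets give a table whose examples are the blue elements and whose attributes are the red ones. For fixed $k$ and $\gamma$, we obtain a randomized polynomial-time $O(n^{\beta_k+\gamma}\log 2s)$-approximation.

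### What Remains Open

Our upper and lower bounds differ only in that one has $\sqrt{k-1}$ where the other has $\sqrt k$. We do not know which, if either, is the truth. Two extensions would also be valuable for abduction. One is to give the attributes different costs, as in weighted abduction (Hobbs et al. 1990). The other is to combine parsimony with strong tolerance of exceptions.
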